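# Large deviations and exact Bahadur slopes for the kernel lag-window white noise test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the logarithmic asymptotics of the exact p-value of the kernel lag-window white noise test under fixed alternatives. For sub-Gaussian strong white noise in a real separable Hilbert space, and any bandwidth with $p_n\to\infty$ and $p_n/n\to0$, the estimated distance to white noise has large deviations at speed $n/\sqrt{p_n}$. The normal approximation suggests the speed $n^2/p_n$. The exponent is given by an entropy minimization problem, whose solution changes at $p_n\asymp n^{2/3}$. Above this threshold it depends on the noise only through the largest eigenvalue of the covariance operator, and below it only through the optimal sub-Gaussian variance proxy. As consequences, the test has Bahadur efficiency zero relative to a consistent fixed-lag test, and its best kernel in Hong's class is the quadratic spectral kernel. Approximate slopes select the Daniell kernel instead.

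## 1 Introduction

This paper asks how much evidence against white noise is carried by a large value of a kernel lag-window statistic. For observations in a Hilbert space with sample autocovariance operators $\hat{\mathcal C}_n(j)$, such a statistic is a standardized version $T_n$ of
$$
\hat Q_n^2=\sum_{0<|j|<n}k^2(j/p_n)\|\hat{\mathcal C}_n(j)\|_2^2, \tag{1}
$$
where $k$ is a kernel, $p_n$ is a bandwidth and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Hong (1996) proved that $T_n$ is asymptotically normal for scalar strong white noise. For functional data, Horváth et al. (2013) treated logarithmically many lags, and Characiejus and Rice (2018) treated general kernels and all diverging bandwidths $p_n=o(n)$. In the scalar case, Shao (2011) and Xiao and Wu (2011) relaxed independence, Chen and Deo (2004) corrected for skewness, and Guay et al. (2013) chose the bandwidth adaptively.

These limit theorems describe the centre of the null distribution. Under a fixed alternative, however, $T_n$ is of order $n/\sqrt{p_n}$, so the normal approximation reports a p-value whose logarithm is of order $-n^2/p_n$. Hong (1996) compared tests under fixed alternatives through this approximate slope, which favours kernels with small $\int k^4$. Approximate and exact slopes need not agree (Bahadur, 1967). To our knowledge, the exact slope of $T_n$ has not been found, even for scalar Gaussian noise.

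We show that, for sub-Gaussian strong white noise and fixed $x>0$,
$$
-\log \mathrm P(\hat Q_n\ge x)\sim\frac{nx}{2v\,(p_n\int k^2)^{1/2}},\qquad
v=\begin{cases}\tau,& p_n/n^{2/3}\to0,\\ \lambda,& p_n/n^{2/3}\to\infty.\end{cases} \tag{2}
$$
Here $\lambda$ is the largest eigenvalue of the covariance operator and $\tau\ge\lambda$ is the optimal variance proxy. A variational formula covers all bandwidths, including $p_n\asymp n^{2/3}$. We also let $x$ depend on $n$, which locates the level at which the chi-squared tail of $\hat Q_n^2$ breaks down.

The closest earlier results concern quadratic forms with a fixed Toeplitz symbol. Bryc and Dembo (1997), Bercu et al. (1997) and Gamboa et al. (1999) obtained their large deviations at speed $n$ for Gaussian processes. Linear pieces of the rate function, caused by a few extreme eigenvalues, already appear there. Djellout et al. (2004) proved moderate deviation principles, and Xiao and Wu (2012) gave tail bounds for a single banded quadratic form. These results do not yield (2), because $\hat Q_n$ is the norm of a growing number of quadratic forms. A similar competition between the variance and the variance proxy is known for the largest eigenvalue of a Wigner matrix; see Cook et al. (2023).

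Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. The proofs are in the Appendix, after the references.

## 2 Statement of the problem and main results

Let $\mathbb H$ be a real separable Hilbert space and write $(x\otimes y)(z)=\langle z,y\rangle x$. The nuclear, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Under the null hypothesis, the $u_t$ are independent with a common law $\mu$ that is not a point mass. Put $\Lambda(h)=\log\mathrm E e^{\langle h,u_0\rangle}$.

**Assumption 1.** There is a nonnegative self-adjoint nuclear operator $\Gamma$ such that $\Lambda(h)\le\langle\Gamma h,h\rangle/2$ for all $h\in\mathbb H$.

This is the usual notion of sub-Gaussianity in a Hilbert space; see Chen and Yang (2021). It implies $\mathrm Eu_0=0$. With $\mathcal C(0)=\mathrm E[u_0\otimes u_0]$, define
$$
\lambda=\|\mathcal C(0)\|_\infty,\qquad \tau=\sup_{h\ne0}\frac{2\Lambda(h)}{\|h\|^2}.
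$$
Then $0<\lambda\le\tau<\infty$.

### 2.1 The test statistic and its null tail

Let $\hat{\mathcal C}_n(j)=n^{-1}\sum_{t=j+1}^nu_t\otimes u_{t-j}$ and $\hat{\mathcal C}_n(-j)=\hat{\mathcal C}_n^*(j)$ for $0\le j<n$. The conditions on the kernel and bandwidth are those of Characiejus and Rice (2018).

**Assumption 2.** The kernel $k:\mathbb R\to[-1,1]$ is even and has finitely many discontinuities. It is continuous at $0$ with $k(0)=1$, and $k(x)=O(x^{-\gamma})$ as $x\to\infty$ for some $\gamma>1/2$.

**Assumption 3.** The bandwidth is nonrandom, $p_n\to\infty$ and $p_n=o(n)$.

Put $\kappa=\kappa(k)=\int_{\mathbb R}k^2$ and $D(k)=\int_0^\infty k^4$. The test statistic is
$$
T_n=\frac{n\hat Q_n^2/2-\hat\sigma_n^4C_n(k)}{\|\hat{\mathcal C}_n(0)\|_2^2\sqrt{2D_n(k)}},
$$
where $\hat\sigma_n^2=n^{-1}\sum_{t=1}^n\|u_t\|^2$ and
$$
C_n(k)=\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)k^2\Big(\frac j{p_n}\Big),\qquad
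D_n(k)=\sum_{j=1}^{n-2}\Big(1-\frac jn\Big)\Big(1-\frac{j+1}n\Big)k^4\Big(\frac j{p_n}\Big).
$$
We have $C_n(k)\sim\kappa p_n/2$ and $D_n(k)\sim D(k)p_n$.

For $z\in\mathbb H$, let $I(z)$ be the infimum of the relative entropy $\mathrm{KL}(\nu|\mu)$ over probability measures $\nu$ with mean $z$. For a deterministic $m\in\mathbb H^n$, let $\hat Q_n(m)$ be the value of $\hat Q_n$ when the data equal $m$. Define
$$
J_n(x)=\inf\Big\{\sum_{t=1}^nI(m_t):\ m\in\mathbb H^n,\ \hat Q_n(m)\ge x\Big\}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $x_n>0$ satisfy $nx_n^2/p_n\to\infty$ and $x_n^2/p_n\to0$. Put*
$$
L_n=-\log\mathrm P(\hat Q_n\ge x_n),\qquad b_n=nx_n/\sqrt{p_n}.
$$

*(a) If $p_nx_n^2\to0$, then $L_n\sim nx_n^2/(4\lambda^2)$.*

*(b) If $p_nx_n^2\to\infty$, then $L_n\sim J_n(x_n)$ and*
$$
\frac{1+o(1)}{2\tau\sqrt\kappa}\le\frac{J_n(x_n)}{b_n}\le\frac{1+o(1)}{2\lambda\sqrt\kappa}. \tag{3}
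$$

*(c) In case (b), the ratio in (3) tends to $1/(2\tau\sqrt\kappa)$ if $b_n/p_n\to\infty$, and to $1/(2\lambda\sqrt\kappa)$ if $b_n/p_n\to0$.*

Taking $x_n=x$ gives (2). The condition $nx_n^2/p_n\to\infty$ says that $x_n^2$ is large compared with $\mathrm E\hat Q_n^2$.

*Remark 1.* Each explicit exponent is attained by a simple event. In (a), one autocovariance is large. When $b_n/p_n\to0$ in (c), the whole sample acquires a small mean along the leading principal component. When $b_n/p_n\to\infty$, a stretch of order $b_n$ observations acquires a mean of order one. Such a burst is cheaper if $\tau>\lambda$, but it fully affects all the weighted lags only when it is much longer than $p_n$. Solving $n/\sqrt{p_n}=p_n$ gives the threshold $n^{2/3}$.

*Remark 2.* In finite dimensions, Assumption 1 is equivalent to $\tau<\infty$. This condition is necessary for the speed in (2) at small bandwidths. If $\mathrm Eu_0=0$, $\mathrm E\|u_0\|^2<\infty$, $\tau=\infty$ and $p_n=o(n^{2/3})$, then $-\log\mathrm P(\hat Q_n\ge x)=o(n/\sqrt{p_n})$. The proof follows that of Theorem 1.

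### 2.2 Exact p-values under fixed alternatives

Let $G_n(t)=\mathrm P(T_n\ge t)$, computed under the null law $\mu$. The exact p-value is $\pi_n=G_n(T_n)$. We now evaluate it on serially correlated data.

**Assumption 4.** The observed series is centred and stationary, with autocovariance operators $\mathcal C(j)$, and $\mathcal C(0)$ is the covariance operator of $\mu$. Moreover, $Q^2=\sum_{j\ne0}\|\mathcal C(j)\|_2^2\in(0,\infty)$ and
$$
\frac{\sqrt{p_n}}n\,T_n\xrightarrow{p}\frac{Q^2}{c_0},\qquad c_0=2\|\mathcal C(0)\|_2^2\sqrt{2D(k)}. \tag{4}
$$

Theorem 2 of Characiejus and Rice (2018) gives (4) under Assumptions 2 and 3 for every centred fourth order stationary series with $\sum_j\|\mathcal C(j)\|_1^2<\infty$ and $\sup_j\sum_h\|\mathcal K_{h+j,h,j}\|_1<\infty$. Here $\mathcal K_{h+j,h,j}$ is the cumulant operator of $(u_{h+j},u_h,u_j,u_0)$.

**Theorem 2.** *Under Assumptions 1–4, $-\log\pi_n/J_n(Q)\xrightarrow{p}1$. In particular,*
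$$
-\frac{\sqrt{p_n}}n\log\pi_n\xrightarrow{p}\frac Q{2v\sqrt\kappa} \tag{5}
$$
*with $v$ as in (2). If $\tau=\lambda$, then (5) holds with $v=\lambda$ for every bandwidth satisfying Assumption 3.*

*Remark 3.* If $\mathcal C(j)\ne0$ for some $j\neq0$, the exact p-value of $\|\hat{\mathcal C}_n(j)\|_2$ decays exponentially in $n$ whenever this estimator is consistent. To see this, split its defining sum into two sums whose terms are independent under the null, and apply the Bernstein inequality stated in Appendix B. Thus $T_n$ has Bahadur efficiency zero relative to that test. Maximizing $G_n$ over a family of null laws can only increase $\pi_n$.

### 2.3 Choice of kernel and transformation

Fix a target power in $(0,1)$. Let $n_k(\alpha)$ be the smallest sample size from which on the test rejecting when $\pi_n\le\alpha$ has at least this power.

Following Hong (1996), we compare kernels with a nonnegative spectral window and a given curvature at zero. Let $\mathscr K(\zeta)$ consist of the kernels that satisfy Assumption 2 and are characteristic functions of symmetric probability densities with variance $\zeta^2$.

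**Corollary 1.** *Suppose that Assumptions 1–4 hold and $p_n\sim cn^\eta$, where $c>0$ and $0<\eta<1$. Suppose also that $\eta\ne2/3$ or $\tau=\lambda$. As $\alpha\to0$,*
$$
n_k(\alpha)\sim\Big(\frac{2v\sqrt{c\,\kappa(k)}}Q\log\frac1\alpha\Big)^{2/(2-\eta)}.
$$
*Over $\mathscr K(\zeta)$, the right hand side is uniquely minimized by the quadratic spectral kernel*
$$
k(x)=3(\sin z-z\cos z)/z^3,\qquad z=\sqrt5\,\zeta x.
$$

Hong (1996) showed that the Daniell kernel minimizes $\int k^4$ in this class. It is therefore optimal for local power and for the approximate slope. The exact slope reverses the order of the two kernels. The difference is modest: the Daniell kernel needs more observations by the factor $(5\sqrt5/(6\sqrt3))^{1/(2-\eta)}\approx1.076^{1/(2-\eta)}$.

*Remark 4.* Characiejus and Rice (2018) also use a standardized $\beta$th power $T_n^\beta$ of $n\hat Q_n^2/(2\hat\sigma_n^4)$. Fix $\beta\ne0$ and put $\beta_+=\max(\beta,0)$. Under their fixed alternatives, $T_n^\beta$ is of order $\sqrt{p_n}(n/p_n)^{\beta_+}$. For $p_n\asymp n^\eta$, minus the logarithm of its nominal p-value is then of order $n^{\eta+2\beta_+(1-\eta)}$. By Theorem 2, this nominal p-value exceeds $\pi_n$ with probability tending to one if
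$$
\beta_+<\frac{2-3\eta}{4-4\eta},
$$
and falls below $\pi_n$ if the inequality is reversed. Their exponent $\beta^*$ is at most $1/3$, by the Cauchy–Schwarz inequality. For $\eta<2/5$, exponents of this size turn a p-value that is far too small into a conservative one.

## 3 Examples

For Gaussian noise, $\tau=\lambda$, so one formula covers every bandwidth. Standard Brownian motion in $L^2[0,1]$ has $\lambda=4/\pi^2$, and the Bartlett kernel has $\kappa=2/3$. In this case
$$
-\log\mathrm P(\hat Q_n\ge x)\sim\frac{\pi^2}8\sqrt{\frac32}\,\frac{nx}{\sqrt{p_n}}.
$$

Next let $u_t=s_tW_t$, where the $W_t$ are independent Brownian motions and the $s_t\ge0$ are bounded, independent and identically distributed, and independent of the $W_t$. Then
$$
\lambda=\frac4{\pi^2}\mathrm Es_0^2,\qquad \tau=\frac4{\pi^2}\operatorname*{ess\,sup}s_0^2.
$$
The average squared volatility determines the tail above the threshold $n^{2/3}$, and the largest possible squared volatility determines it below. The customary bandwidths $n^{1/3}$ and $n^{1/5}$ are in the second regime.

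More generally, expanding $\Lambda$ at zero shows that $\tau>\lambda$ whenever a leading principal component has nonzero skewness or positive excess kurtosis.

## 4 Conclusion

We have obtained the exact Bahadur slope of the kernel lag-window test under the same conditions on the kernel and bandwidth as its central limit theorem. The logarithm of the exact p-value is of the order of $T_n$, whereas the normal approximation gives the order of $T_n^2$. At customary bandwidths its constant is not determined by the covariance operator.

All statements are on the logarithmic scale and concern nonrandom bandwidths. Theorem 1 does not cover the moderate zone $x_n^2=O(p_n/n)$ or the window $p_nx_n^2\asymp1$. When $b_n\asymp p_n$ and $\tau>\lambda$, it identifies the exponent as $J_n(x_n)$, but we have no closed form for this quantity.

# Appendix

## A Proof of Theorem 1

We write $n\hat Q_n$ as a supremum of quadratic forms. Even for scalar data, a union bound over a net of these forms costs $e^{cp_n}$, which is too much at fixed $x$ once $p_n$ reaches $n^{2/3}$. Lemma 3 replaces the net by a shift of Gaussian measure. This device is familiar from the dual Sudakov inequality (Ledoux and Talagrand, 1991) and from PAC-Bayesian bounds (Catoni and Giulini, 2017).

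We then handle a single form by a low rank approximation, in the spirit of Chatterjee and Dembo (2016) and Augeri (2020), combined with the entropy argument of Csiszár (1984).

Write $p=p_n$, $x=x_n$, $b=b_n$, $k_j=k(j/p)$ and $u=(u_1,\dots,u_n)$, and put
$$
y=nx=b\sqrt p,\qquad r=\min(nx^2,b).
$$
The hypotheses give $b/\sqrt n\to\infty$ and $b=o(n)$. For large $n$, we have $r=nx^2$ in case (a) and $r=b$ in case (b). A probability is called *negligible* if it is $O(e^{-Kr})$ for every fixed $K$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\mu$, $\Gamma$ and $k$.

By Assumption 2 and dominated convergence, if $\ell\le n$ and $\ell/p\to\infty$, then
$$
K_n:=\sum_{0<|j|<n}k_j^2\sim\kappa p,\qquad\sum_{0<|j|<n}k_j^2(\ell-|j|)_+^2\sim\kappa p\ell^2. \tag{6}
$$

Let $\mathbb V$ be the Hilbert space of families $A=(A_j)_{0<|j|<n}$ of Hilbert–Schmidt operators with $A_{-j}=A_j^*$, normed by $\|A\|^2=\sum_j\|A_j\|_2^2$. For $m\in\mathbb H^n$, extended by zero, set
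$$
V(m)=\Big(k_j\sum_tm_t\otimes m_{t-j}\Big)_{0<|j|<n},\qquad N(m)=\|V(m)\|=n\hat Q_n(m),\qquad\mathcal I(m)=\sum_tI(m_t).
$$
Let $M_A$ be the self-adjoint operator on $\mathbb H^n$ with blocks $(M_A)_{ts}=k_{t-s}A_{t-s}$ for $t\ne s$ and zero diagonal blocks. Then $\langle A,V(m)\rangle=\langle M_Am,m\rangle$. For $\|A\|\le1$, the Cauchy–Schwarz inequality and $|k|\le1$ give
$$
\|M_A\|_\infty\le K_n^{1/2},\qquad\sum_s\|(M_A)_{ts}\|_2^2\le1,\qquad\|M_A\|_2^2\le n. \tag{7}
$$
Taking the supremum over $A$, we obtain
$$
N(m)\le K_n^{1/2}\|m\|^2,\qquad|N(m)-N(m')|\le K_n^{1/2}\|m-m'\|\,\|m+m'\|. \tag{8}
$$

We begin with two standard lemmas. The first is a form of the Hanson–Wright inequality; its proof follows Rudelson and Vershynin (2013) and Hsu et al. (2012). For an operator $M$ on $\mathbb H^n$, let $\tilde M$ have blocks $\Gamma^{1/2}M_{ts}\Gamma^{1/2}$. Each norm of $\tilde M$ is at most $\|\Gamma\|_\infty$ times the same norm of $M$.

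**Lemma 1.** *(i) Let $M$ be bounded and self-adjoint with zero diagonal blocks. If $|\theta|\|\tilde M\|_\infty\le1/8$, then $\mathrm Ee^{\theta\langle Mu,u\rangle}\le\exp(16\theta^2\|\tilde M\|_2^2)$. Consequently, for $z>0$,*
$$
\mathrm P(|\langle Mu,u\rangle|\ge z)\le2\exp\Big(-c\min\Big\{\frac{z^2}{\|\tilde M\|_2^2},\frac z{\|\tilde M\|_\infty}\Big\}\Big).
$$
*(ii) Let $B$ be nonnegative, self-adjoint and nuclear on $\mathbb H^n$. If $0\le4\theta\tau\|B\|_\infty\le1$, then $\mathrm Ee^{\theta\langle Bu,u\rangle}\le e^{2\theta\tau\|B\|_1}$.*

*(iii) $\mathrm Ee^{a\|u_0\|^2}<\infty$ for some $a>0$.*

*Proof.* For a uniformly random subset $S$ of $\{1,\dots,n\}$,
$$
\langle Mu,u\rangle=4\,\mathrm E_S\sum_{t\in S,\,s\notin S}\langle M_{ts}u_s,u_t\rangle.
$$
By Jensen's inequality it suffices to treat a fixed $S$. By Assumption 1, the exponential moment does not decrease when first $(u_t)_{t\in S}$ and then $(u_s)_{s\notin S}$ are replaced by independent $N(0,\Gamma)$ elements. It then equals $\prod_i(1-16\theta^2s_i^2)^{-1/2}$, where the $s_i$ are the singular values of the corresponding part of $\tilde M$. Since $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$, the first claim follows. The tail bound follows from Markov's inequality.

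For (ii), take $g\sim N(0,B)$ independent of $u$. With $\beta_i$ the eigenvalues of $B$,
$$
\mathrm Ee^{\theta\langle Bu,u\rangle}=\mathrm Ee^{\sqrt{2\theta}\langle g,u\rangle}\le\mathrm Ee^{\theta\tau\|g\|^2}=\prod_i(1-2\theta\tau\beta_i)^{-1/2}\le e^{2\theta\tau\|B\|_1}.
$$
For (iii), apply the same computation to finite rank projections of $u_0$, using $\Gamma$ in place of $\tau$. This gives $\mathrm Ee^{a\|u_0\|^2}\le\det(\mathrm{Id}-2a\Gamma)^{-1/2}<\infty$ for small $a$. ∎

**Lemma 2.** *(i) $\int\|z\|^2\,\nu(dz)\le C(1+\mathrm{KL}(\nu|\mu))$ for every probability measure $\nu$.*

*(ii) $\inf_{z\ne0}I(z)/\|z\|^2=1/(2\tau)$.*

*(iii) For each $\varepsilon>0$ there are $\delta>0$ and a unit vector $e$ such that*
$$
I(z)\ge\frac{(1-\varepsilon)\|z\|^2}{2\lambda}\quad\text{for }\|z\|\le\delta,\qquad I(ae)\le\frac{(1+\varepsilon)a^2}{2\lambda}\quad\text{for }|a|\le\delta.
$$

*Proof.* We use the entropy inequality $\int f\,d\nu\le\mathrm{KL}(\nu|\mu)+\log\int e^fd\mu$. Together with Lemma 1(iii), it gives (i). It also gives $I(z)\ge\langle h,z\rangle-\Lambda(h)$, and the choice $h=z/\tau$ yields $I(z)\ge\|z\|^2/(2\tau)$.

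Conversely, suppose that $I(z)\ge a\|z\|^2$ for all $z$, with $a>0$. Let $\mu_h$ have $\mu$-density $e^{\langle h,\cdot\rangle-\Lambda(h)}$ and mean $z_h$. Then
$$
\Lambda(h)=\langle h,z_h\rangle-\mathrm{KL}(\mu_h|\mu)\le\langle h,z_h\rangle-a\|z_h\|^2\le\|h\|^2/(4a).
$$
Hence $a\le1/(2\tau)$, which proves (ii).

By Lemma 1(iii), $\Lambda(h)\le\lambda\|h\|^2/2+O(\|h\|^3)$ near zero. Taking $h=z/\lambda$ proves the first bound in (iii).

For the second, let $e_1$ be a leading unit eigenvector of $\mathcal C(0)$ and put $\phi_1=\langle\cdot,e_1\rangle/\lambda$. Then $\mathrm E[\phi_1(u_0)u_0]=e_1$ and $\mathrm E\phi_1^2(u_0)=1/\lambda$. Truncating, centring and rescaling $\phi_1$ gives a bounded centred $\phi$ such that $e=\mathrm E[\phi(u_0)u_0]$ is a unit vector and $\mathrm E\phi^2(u_0)<(1+\varepsilon)/\lambda$. For small $|a|$, the probability measure $(1+a\phi)\mu$ has mean $ae$ and relative entropy $a^2\mathrm E\phi^2(u_0)/2+O(|a|^3)$. ∎

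The proof of the theorem also uses Lemmas 3 and 4, which are proved independently in Section A.1.

**Proof of Theorem 1.** Fix a small $\varepsilon>0$. Steps 1–3 prove (b) and (c), and Step 4 proves (a). All estimates involving $M=M_A$ are uniform over $\|A\|\le1$.

*Step 1: reduction to low rank.* Put $\delta=(x\sqrt p)^{-1/4}$. Then $\delta\to0$ and $n/p=\delta^4b$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues of modulus greater than $\delta\sqrt p$, and put $M'=M\Pi$ and $M''=M-M'$. By (7),
$$
\operatorname{rank}\Pi\le\frac n{\delta^2p}=\delta^2b,\qquad\|M'\|_1\le\frac n{\delta\sqrt p}=\delta^3y,\qquad\|M''\|_\infty\le\delta\sqrt p.
$$

Let $\Delta$ be the block diagonal part of $M''$. Since $M$ has zero diagonal blocks, $-\Delta$ is the block diagonal part of $M'$. Taking the block diagonal part is an average of unitary conjugations, so it increases none of our norms. Therefore $\|\Delta\|_\infty\le\delta\sqrt p$ and $\|\Delta\|_1\le\delta^3y$.

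Lemma 1(i) gives
$$
\mathrm P(\langle(M''-\Delta)u,u\rangle\ge\varepsilon y)\le2\exp\big(-c\min\{\varepsilon^2b/\delta^4,\ \varepsilon b/\delta\}\big).
$$
Lemma 1(ii), with $B=|\Delta|$ and $\theta=1/(4\tau\delta\sqrt p)$, gives
$$
\mathrm P(\langle\Delta u,u\rangle\ge\varepsilon y)\le\exp\big(-(\varepsilon-2\tau\delta^3)b/(4\tau\delta)\big).
$$
Both probabilities are negligible. Outside these events, $\langle Mu,u\rangle\ge(1-\varepsilon)y$ implies $\langle M\Pi u,\Pi u\rangle\ge(1-3\varepsilon)y$.

*Step 2: the upper bound.* By Lemma 4(i), there is a constant $R$ with $Rb/(4\tau)\ge J_n(x)$ for large $n$. Lemma 1(ii) with $B=\Pi$ yields
$$
\mathrm P(\|\Pi u\|^2>Rb)\le\exp(-J_n(x)+\delta^2b/2).
$$
Cover the ball of radius $\sqrt{Rb}$ in the range of $\Pi$ by at most $(3/\delta)^{\delta^2b}=e^{o(b)}$ closed convex subsets, each of diameter at most $2\delta\sqrt{Rb}$. On each subset, $z\mapsto\langle Mz,z\rangle$ varies by at most $4\delta RbK_n^{1/2}=o(y)$.

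Consider one of these sets $B$ that contains a point with $\langle Mz,z\rangle\ge(1-3\varepsilon)y$ and satisfies $\mathrm P(\Pi u\in B)>0$. Let $\nu$ be the conditional law of $u$ given $\Pi u\in B$, with marginals $\nu_t$ and mean $m$. By convexity, $\Pi m\in B$. Relative entropy with respect to a product measure is superadditive, so
$$
-\log\mathrm P(\Pi u\in B)=\mathrm{KL}(\nu|\mu^{\otimes n})\ge\sum_t\mathrm{KL}(\nu_t|\mu)\ge\mathcal I(m).
$$

We claim that $\mathcal I(m)\ge J_n((1-4\varepsilon)x)$ for large $n$. This is clear if $\mathcal I(m)\ge J_n(x)$. Otherwise Lemma 2(ii) gives $\|m\|^2\le Rb$, so $|\langle M''m,m\rangle|=o(y)$. Then
$$
N(m)\ge\langle M\Pi m,\Pi m\rangle+\langle M''m,m\rangle\ge(1-4\varepsilon)y,
$$
and the claim follows from the definition of $J_n$.

Summing over the cover and using Step 1 and Lemma 3, we obtain
$$
L_n\ge J_n((1-4\varepsilon)x)-o(b). \tag{9}
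$$

*Step 3: the lower bound.* Choose probability measures $\nu_t$ with means $m_t$ and entropies $h_t=\mathrm{KL}(\nu_t|\mu)$ such that
$$
N(m)\ge(1+\varepsilon)y,\qquad\sum_th_t\le J_n((1+\varepsilon)x)+1=O(b).
$$
Then $\|m\|^2=O(b)$. Let $M=M_A$ with $A=V(m)/N(m)$.

Under $\nu=\bigotimes_t\nu_t$, the variables $\xi_t=u_t-m_t$ are independent and centred, and $v_t=\mathrm E_\nu\|\xi_t\|^2\le C(1+h_t)$ by Lemma 2(i). We have
$$
N(u)\ge\langle Mu,u\rangle=N(m)+2\langle Mm,\xi\rangle+\langle M\xi,\xi\rangle.
$$
By (7), $\|(Mm)_t\|\le\|m\|$ and $\|Mm\|^2\le K_n\|m\|^2$. Hence
$$
\mathrm E_\nu\langle Mm,\xi\rangle^2\le\sum_t\|(Mm)_t\|^2v_t=O(pb+b^2),
$$
$$
\mathrm E_\nu\langle M\xi,\xi\rangle^2\le2\sum_{s,t}\|M_{ts}\|_2^2v_sv_t\le2\sum_tv_t^2=O(n+b^2).
$$
Both bounds are $o(y^2)$, since $y^2=pb^2$. The event $E=\{N(u)\ge y\}$ therefore satisfies $\nu(E)\to1$.

The data processing inequality gives $\mathrm{KL}(\nu|\mu^{\otimes n})\ge\nu(E)L_n-\log2$. Thus
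$$
L_n\le J_n((1+\varepsilon)x)+o(b). \tag{10}
$$
By (9), (10) and Lemma 4(ii), $\limsup|L_n-J_n(x)|/b\le C\sqrt\varepsilon$. Letting $\varepsilon\to0$ and applying Lemma 4(i) proves (b) and (c).

*Step 4: case (a).* Now $r=nx^2$ and $x\sqrt p\to0$. Choose integers $\ell$ with $\ell/p\to\infty$ and $x\sqrt\ell\to0$. Then $\ell=o(n)$. Divide $\{1,\dots,n\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Let $M^\circ$ retain those blocks $M_{ts}$ for which $t$ and $s$ lie in the same interval.

At most $n\min(1,|j|/\ell)$ pairs at lag $j$ are separated by this partition. Since $k$ vanishes at infinity,
$$
\|M-M^\circ\|_2^2\le n\sup_zk^2(z)\min(1,|z|p/\ell)=o(n).
$$
Also $\|M-M^\circ\|_\infty\le2K_n^{1/2}$. As $y^2/n=r$ and $y/\sqrt p=r/(x\sqrt p)$, Lemma 1(i) shows that $\mathrm P(|\langle(M-M^\circ)u,u\rangle|\ge\varepsilon y)$ is negligible.

The form $\langle M^\circ u,u\rangle$ is a sum of $O(n/\ell)$ independent centred variables $Y_i$, one for each interval. By (7), the operator defining $Y_i$ has Hilbert–Schmidt norm at most $\sqrt\ell$. Lemma 1(i) then gives $\mathrm Ee^{c|Y_i|/\sqrt\ell}\le C$. For $\theta=O(x)$, Taylor expansion yields
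$$
\log\mathrm Ee^{\theta\langle M^\circ u,u\rangle}=\frac{\theta^2S_A^2}2+O(n|\theta|^3\sqrt\ell)=\frac{\theta^2S_A^2}2+o(r), \tag{11}
$$
where
$$
S_A^2=2\sum_{s,t}\|\mathcal C(0)^{1/2}M^\circ_{ts}\,\mathcal C(0)^{1/2}\|_2^2\le2\lambda^2n.
$$
Markov's inequality with $\theta=x/(2\lambda^2)$ gives
$$
\mathrm P(\langle M^\circ u,u\rangle\ge(1-2\varepsilon)y)\le\exp\big(-(1-4\varepsilon)r/(4\lambda^2)+o(r)\big).
$$
By Lemma 3, $\liminf L_n/r\ge1/(4\lambda^2)$.

For the converse, take $A_{\pm1}=2^{-1/2}e_1\otimes e_1$ and $A_j=0$ otherwise. Then $S_A^2\sim2\lambda^2n$. By (11), $Z_n=\langle M^\circ u,u\rangle/y$ satisfies
$$
r^{-1}\log\mathrm Ee^{r\vartheta Z_n}\to\lambda^2\vartheta^2\qquad\text{for all }\vartheta\in\mathbb R.
$$
This limit is finite and differentiable. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Z_n$ satisfies a large deviation principle with speed $r$ and rate $z^2/(4\lambda^2)$. Outside a negligible event, $Z_n>1+\varepsilon$ implies $N(u)\ge y$. Hence $\limsup L_n/r\le(1+\varepsilon)^2/(4\lambda^2)$, which proves (a). ∎

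**Proof of Remark 2.** Consider the probability measures proportional to $e^{\langle h,z\rangle}\mathbf 1\{\|z\|\le R\}\mu(dz)$. Suppose that each had relative entropy at least $a>0$ times the squared norm of its mean. The argument for Lemma 2(ii), followed by $R\to\infty$, would then give $\tau<\infty$.

Thus one of these measures, $\nu_0$, has a mean $z\neq0$ for which $\mathrm{KL}(\nu_0|\mu)/\|z\|^2$ is as small as we wish. In Step 3, take $\nu_t=\nu_0$ for $t\le\ell=\lceil2b/(\sqrt\kappa\|z\|^2)\rceil$ and $\nu_t=\mu$ otherwise. By (6), $N(m)\sim2y$, and the $v_t$ are bounded. That step therefore gives $L_n\le(1+o(1))\,\ell\,\mathrm{KL}(\nu_0|\mu)$, an arbitrarily small multiple of $b$. ∎

### A.1 Auxiliary lemmas

The first lemma shows that the supremum over directions has no cost on the scale $r$.

**Lemma 3.** *Under the hypotheses of Theorem 1, for each $\varepsilon\in(0,1)$,*
$$
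\mathrm P(N(u)\ge y)\le e^{o(r)}\sup_{\|A\|\le1}\mathrm P(\langle M_Au,u\rangle\ge(1-\varepsilon)y)+\text{a negligible term}.
$$

*Proof.* Fix an orthonormal basis of $\mathbb H$. Let $\mathbb V_d\subset\mathbb V$ consist of the families whose matrices vanish outside the first $d$ rows and columns, and let $V_d$ be the projection of $V(u)$ onto $\mathbb V_d$. Put $y'=(1-\varepsilon/2)y$. Since $\|V_d\|\uparrow N(u)$, it suffices to bound $\mathrm P(\|V_d\|\ge y')$ uniformly in $d$.

Let $G$ be a standard Gaussian element of $\mathbb V_d$, independent of $u$. We first show that, uniformly in $d$,
$$
\mathrm E\|\tilde M_G\|_2^2\le Cnp,\qquad\mathrm E\|\tilde M_G\|_\infty\le Cp^{3/4}. \tag{12}
$$
The operators $\tilde G_j=\Gamma^{1/2}G_j\Gamma^{1/2}$, $j>0$, are independent and satisfy $\mathrm E\|\tilde G_j\|_2^2\le\|\Gamma\|_1^2$. This gives the first bound.

The norm of a block Toeplitz operator is at most the supremum of the norm of its symbol. Hence
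$$
\|\tilde M_G\|_\infty\le2\sup_\omega\|f(\omega)\|_2,\qquad f(\omega)=\sum_{j=1}^{n-1}k_j\tilde G_je^{\mathbf ij\omega}.
$$
Write $f=\sum_{l\ge0}f_l$, where $f_0$ contains the terms with $j\le p$ and $f_l$, $l\geq1$, those with $2^{l-1}p<j\le2^lp$. Put $w_l=p\,2^{l(1-2\gamma)}$. Then
$$
\mathrm E\|f_l(\omega)\|_2^2\le Cw_l,\qquad\mathrm E\|f_l'(\omega)\|_2^2\le C(2^lp)^2w_l.
$$
Fix $q\ge4$ with $1/q<\gamma-1/2$. We have
$$
\sup_\omega\|f_l\|_2^q\le\frac1{2\pi}\int_{-\pi}^\pi\|f_l\|_2^q\,d\omega+q\int_{-\pi}^\pi\|f_l\|_2^{q-1}\|f_l'\|_2\,d\omega.
$$
By Hölder's inequality and the equivalence of Gaussian moments, the right hand side has expectation at most $Cw_l^{q/2}2^lp$. Therefore
$$
\mathrm E\sup_\omega\|f_l\|_2\le Cp^{1/2+1/q}\,2^{l(1/2-\gamma+1/q)}.
$$
Summing over $l$ proves (12).

By Markov's inequality, for a sufficiently large $C$ the set
$$
\mathcal G=\{W\in\mathbb V_d:\|\tilde M_W\|_2^2\le Cnp,\ \|\tilde M_W\|_\infty\le Cp^{3/4}\}
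$$
satisfies $\mathrm P(G\in\mathcal G)\ge0.9$. For $s>0$, let
$$
\mathcal G_s=\{W+sA:\ W\in\mathcal G,\ A\in\mathbb V_d,\ \|A\|\le1\}.
$$
Take any $z\in\mathbb V_d$ with $\|z\|\ge y'$ and put $A=z/\|z\|$. Shifting the Gaussian density by $sA$ gives
$$
\begin{aligned}
\mathrm P(G\in\mathcal G_s,\ \langle G,z\rangle\ge sy')
&\ge\mathrm P(G-sA\in\mathcal G,\ 0\le\langle G-sA,A\rangle\le1)\\
&\ge e^{-s-s^2/2}\,\mathrm P(G\in\mathcal G,\ 0\le\langle G,A\rangle\le1)\\
&\ge\tfrac15e^{-s-s^2/2}.
\end{aligned}
$$
Apply this with $z=V_d$ and use Fubini's theorem. We obtain
$$
\begin{aligned}
\tfrac15e^{-s-s^2/2}\,\mathrm P(\|V_d\|\ge y')
&\le\sup_{W\in\mathcal G_s}\mathrm P(\langle M_Wu,u\rangle\ge sy')\\
&\le\sup_{\|A\|\le1}\mathrm P(\langle M_Au,u\rangle\ge(1-\varepsilon)y)+\sup_{W\in\mathcal G}\mathrm P(\langle M_Wu,u\rangle\ge\varepsilon sy/2).
\end{aligned}
$$

Put $\rho=b/\sqrt n\to\infty$ and choose $s^2=r/\rho=\min(p\rho,\sqrt n)$. Then $s+s^2/2=o(r)$ and $s/p^{1/4}\to\infty$. Moreover,
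$$
\frac{(sy)^2}{np}=r\rho,\qquad\frac{sy}{p^{3/4}}\ge r\,\frac s{p^{1/4}}.
$$
By Lemma 1(i), the supremum over $\mathcal G$ is negligible, uniformly in $d$. It remains negligible after multiplication by $e^{o(r)}$. ∎

The last lemma is deterministic.

**Lemma 4.** *Suppose that the hypotheses of Theorem 1(b) hold.*

*(i) The quantity $J_n(x)$ satisfies (3) and the limits in Theorem 1(c).*

*(ii) For each $\varepsilon\in(0,1/2)$ and all large $n$, $J_n((1+\varepsilon)x)\le J_n((1-\varepsilon)x)+C\sqrt\varepsilon\,b$.*

*Proof.* (i) If $N(m)\ge y$, then Lemma 2(ii) and (8) give
$$
\mathcal I(m)\ge\frac{\|m\|^2}{2\tau}\ge\frac y{2\tau K_n^{1/2}}.
$$
This is the lower bound in (3).

If $m_t=z\mathbf 1\{t\le\ell\}$ with $\ell\le n$ and $\ell/p\to\infty$, then $N(m)\sim\|z\|^2\ell\sqrt{\kappa p}$ by (6). Take $\ell=n$ and $z=ae$, with $e$ from Lemma 2(iii) and $a^2=(1+\varepsilon)b/(n\sqrt\kappa)\to0$. For large $n$ we have $N(m)\ge y$ and $\mathcal I(m)\le(1+\varepsilon)^2b/(2\lambda\sqrt\kappa)$. This proves the upper bound in (3).

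Suppose that $b/p\to\infty$. By Lemma 2(ii), we can fix $z\ne0$ with $I(z)\le(1+\varepsilon)\|z\|^2/(2\tau)$. Take $\ell=\lceil(1+\varepsilon)b/(\sqrt\kappa\|z\|^2)\rceil$. Then $\ell/p\to\infty$ and $\ell=o(n)$, so $N(m)\ge y$ for large $n$. This gives $\limsup J_n(x)/b\le(1+\varepsilon)^2/(2\tau\sqrt\kappa)$, and the first limit follows.

Suppose that $b/p\to0$. It suffices to consider $m$ with $N(m)\ge y$ and $\mathcal I(m)\le Cb$, so that $\|m\|^2\le Cb$. With $\delta$ from Lemma 2(iii), put $m_t'=m_t\mathbf 1\{\|m_t\|\le\delta\}$ and $m''=m-m'$. Then $\sum_t\|m_t''\|\le\|m\|^2/\delta$. Since
$$
m_t\otimes m_{t-j}-m_t'\otimes m_{t-j}'=m_t''\otimes m_{t-j}+m_t'\otimes m_{t-j}'',
$$
Young's convolution inequality gives
$$
|N(m)-N(m')|\le2\|m\|\sum_t\|m_t''\|\le Cb^{3/2}/\delta=o(y).
$$
By Lemma 2(iii) and (8),
$$
\mathcal I(m)\ge\frac{(1-\varepsilon)\|m'\|^2}{2\lambda}\ge\frac{(1-\varepsilon-o(1))\,y}{2\lambda K_n^{1/2}}.
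$$
This proves the second limit.

(ii) Choose $m$ with $N(m)\ge(1-\varepsilon)y$ and $\mathcal I(m)\le J_n((1-\varepsilon)x)+1$. Then $\|m\|^2=O(b)$. Choose integers $\ell=o(n)$ with $\ell/(p+b)\to\infty$.

Among $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$, there is one, $S$, with $\sum_{t\in S}\|m_t\|^2=o(b)$. Let $m'$ equal zero on $S$ and $m$ elsewhere. Then $\mathcal I(m')\le\mathcal I(m)$, and $N(m')\ge(1-\varepsilon-o(1))y$ by (8).

By Lemma 2(iii), fix a unit vector $e$ with $I(ae)\le a^2/\lambda$ for small $|a|$. Let $\omega$ and $\varphi$ be independent and uniform on $[0,2\pi]$, and set
$$
z_t=a\cos(\omega t+\varphi)\,\mathbf 1\{t\in S\}\,e,\qquad a^2\ell=(40\varepsilon/\kappa)^{1/2}\,b.
$$
Then $a\to0$. The $j$th component of $\mathrm E[V(z)\mid\omega]$ is $\frac12k_ja^2(\ell-|j|)_+\cos(j\omega)\,e\otimes e$. Hence $\mathrm EV(z)=0$, and Jensen's inequality and (6) give
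$$
\mathrm EN(z)^2\ge(1+o(1))\,a^4\ell^2\kappa p/8=(5\varepsilon+o(1))y^2.
$$
It follows that, for large $n$,
$$
\mathrm E\|V(m')+V(z)\|^2=N(m')^2+\mathrm EN(z)^2\ge(1+\varepsilon)^2y^2.
$$
Since $V(m'+z)+V(m'-z)=2V(m')+2V(z)$, some choice of $\omega$, $\varphi$ and the sign gives $N(m'\pm z)\ge(1+\varepsilon)y$. The supports of $m'$ and $z$ are disjoint, so $\mathcal I(m'\pm z)\le\mathcal I(m)+a^2\ell/\lambda$. This proves (ii). ∎

## B Proofs of Theorem 2 and Corollary 1

We use the following consequence of Bernstein's inequality in Hilbert space (Yurinskii, 1976). Let $X_t$ be independent and identically distributed with $\mathrm Ee^{a\|X_1\|}<\infty$ for some $a>0$. For each $\delta>0$ there is $c_\delta>0$ such that
$$
\mathrm P\Big(\Big\|n^{-1}\sum_{t=1}^nX_t-\mathrm EX_1\Big\|>\delta\Big)\le2e^{-c_\delta n}.
$$

**Proof of Theorem 2.** By Lemma 1(iii), this inequality applies under the null to $u_t\otimes u_t$ and to $\|u_t\|^2$. Hence the event
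$$
E_n=\big\{\|\hat{\mathcal C}_n(0)-\mathcal C(0)\|_2\le\delta,\ \hat\sigma_n^2\le2\mathrm E\|u_0\|^2\big\}
$$
has a complement whose null probability is exponentially small in $n$.

Put $t_n(x)=nx^2/(c_0\sqrt p)$, and fix $x>0$ and a small $\varepsilon>0$. Recall that $C_n(k)/n\to0$ and $D_n(k)/p\to D(k)$. For small $\delta$ and large $n$, on $E_n$ we therefore have
$$
\hat Q_n\ge(1+\varepsilon)x\ \Longrightarrow\ T_n\ge t_n(x)\ \Longrightarrow\ \hat Q_n\ge(1-\varepsilon)x.
$$

By (4), the observed statistic lies between $t_n((1-\varepsilon)Q)$ and $t_n((1+\varepsilon)Q)$ with probability tending to one. On that event, the monotonicity of $G_n$ gives
$$
\mathrm P(\hat Q_n\ge(1+\varepsilon)^2Q)-\mathrm P(E_n^c)\le\pi_n\le\mathrm P(\hat Q_n\ge(1-\varepsilon)^2Q)+\mathrm P(E_n^c),
$$
where all probabilities are computed under the null. The term $\mathrm P(E_n^c)$ is negligible at speed $n/\sqrt p$.

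Theorem 1(b) and Lemma 4 now show that $-\log\pi_n/J_n(Q)$ is within $C\sqrt\varepsilon+o(1)$ of one on this event. Letting $\varepsilon\to0$ proves the first assertion. The others follow from (3) and Theorem 1(c). ∎

**Proof of Corollary 1.** By (5),
$$
-n^{-(1-\eta/2)}\log\pi_n\xrightarrow{p}s:=\frac Q{2v\sqrt{c\kappa}}.
$$
Put $n_\alpha=(s^{-1}\log(1/\alpha))^{2/(2-\eta)}$. As $\alpha\to0$, the power tends to one uniformly over $n\ge(1+\varepsilon)n_\alpha$, and it tends to zero at $n=\lfloor(1-\varepsilon)n_\alpha\rfloor$. Hence $n_k(\alpha)\sim n_\alpha$.

It remains to minimize $\kappa$. This is the classical extremal problem of spectral density estimation (see Andrews, 1991), and we recall its solution. If $k\in\mathscr K(\zeta)$ is the characteristic function of the density $w$, then $\kappa(k)=2\pi\int w^2$. Let $w_0(\omega)=a(5\zeta^2-\omega^2)_+$, with $a$ chosen to make $w_0$ a density. It has variance $\zeta^2$, and its characteristic function is the quadratic spectral kernel.

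Since $w$ and $w_0$ have the same mass and variance,
$$
\int(w-w_0)w_0=a\int w(\omega)(\omega^2-5\zeta^2)_+\,d\omega\ge0.
$$
Therefore $\int w^2\ge\int w_0^2+\int(w-w_0)^2$, and $w_0$ is the unique minimizer. ∎
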